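# A Converse to Equilibrium Propagation: Half of the Weights Must Be Tied

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation obtains the gradient of a recurrent network from one free phase and one nudged phase, provided that the weights are symmetric. Symmetry ties $n(n-1)/2$ of the $n^2$ weights, and Scellier and Bengio asked whether another formulation could do without it. We prove lower bounds that allow arbitrary smooth ties, adaptive nudges on all units, and arbitrary processing of the responses.

With two phases, $n(n-1)/2$ ties are necessary. We classify the cases of equality: under a natural locality condition, the network must have a Hopfield energy and the rule must be Equilibrium Propagation. Our main result is that a few more phases do not lower the fraction of tied weights. An exact rule that uses $k$ nudged phases and amplifies reading errors by at most $\Gamma$ needs $(1/2-o(1))n^2$ ties whenever $k\Gamma^2=O((\log n)^{1/3})$.

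We also determine the price of fewer ties. For a Gaussian response matrix, a few slightly noisy readings and $\alpha n^2$ linear ties with $\alpha\le 1/2$, the least relative squared error of the gradient is asymptotically $1-2\alpha$. Equilibrium Propagation on a symmetric subnetwork attains it.

## 1 Introduction

Backpropagation sends errors through the transposes of the weight matrices, and a network of one-way synapses has no access to these transposes. Equilibrium Propagation (Scellier and Bengio, 2017) avoids the problem by making the network its own transpose. Its authors regard the required symmetry as a main obstacle to biological plausibility, and they leave open whether it can be removed.

Symmetry is only one possible constraint. Weights could be shared in other patterns, tied by nonlinear relations, or partly copied into a feedback circuit. A rule could also compensate for missing ties by nudging the network several times. Later work has given alternatives to symmetry and sufficient conditions for exact gradients (Scurria et al., 2026; Bösch et al., 2026). Here we ask what is necessary.

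In section 2 we set up the model and treat rules with two phases. Symmetric weights use the smallest possible number of ties. When this number is attained with a local nudge, an energy function appears as a conclusion, although none was assumed.

In section 3 we turn to rules with $k$ nudged phases. Counting dimensions shows only that about $n^2/(2k)$ ties are needed, which would leave room for a hundred phases to remove almost all of them. We show that the correct fraction remains $1/2$ for every fixed number of phases and every fixed sensitivity to reading errors. We also obtain the sharp trade-off between ties and accuracy in a stochastic setting.

Section 4 compares these results with earlier work. Section 5 extends the bound to layered networks and to networks with a single output. The proofs are in the appendices.

## 2 The Hopfield Model Without Symmetry: Equilibrium Propagation as the Best Two-Phase Rule

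We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $n\ge2$.

### 2.1 A Network with One-Way Synapses

Consider $n$ units with firing rates $v\in\mathbb R^n$ and a weight matrix $W$ that need not be symmetric. Self-connections are allowed. The fixed points satisfy

$$\phi(v)=Wv+b+\beta u. \tag{1}$$

The vector $b$ collects the biases and the currents from the clamped inputs, and $\beta u$ is an external force. The smooth function $\phi$ acts on each coordinate, with $\phi(0)=0$ and $\phi'(0)=1$. For example, the dynamics of Scellier and Bengio with activation $\rho=\tanh$ gives Eq. 1 with $\phi(\rho(s))=s/\rho'(s)$.

Let $v^0$ be a nondegenerate free fixed point ($\beta=0$), let $C$ be a cost function, and let $J=C(v^0)$. Define the *response matrix* and the *error vector* by

$$R:=\big(\operatorname{diag}\phi'(v^0)-W\big)^{-1},\qquad g:=\nabla C(v^0).$$

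Differentiating Eq. 1 gives

$$\frac{\partial v}{\partial\beta}\Big|_{\beta=0}=Ru,\qquad \frac{\partial J}{\partial b}=R^Tg,\qquad \frac{\partial J}{\partial W}=(R^Tg)(v^0)^T. \tag{2}$$

A nudged phase therefore measures $Ru$, while learning needs $R^Tg$. If $W$ is symmetric, one nudge along $g$ suffices. This is Equilibrium Propagation.

We will only require a rule to work at the resting state $b=0$, $v^0=0$, which makes the lower bounds stronger. There the free phase is the same for every $W$, and

$$R=(I-W)^{-1}.$$

Every error vector occurs, since the quadratic cost with target $-g$ has gradient $g$ at rest.

### 2.2 Ties, Nudged Phases and Gain

A *family with $r$ ties* is a $C^1$ submanifold $\mathcal M$ of codimension $r$ in the set of $n\times n$ matrices $W$ with $I-W$ invertible. Symmetric weights have $r=n(n-1)/2$.

Stored information counts in the same way. Suppose that $W$ is unconstrained but the learner holds the values of $r$ continuously differentiable functions of $W$, such as the weights of a feedback circuit. Near a point where their Jacobian has maximal rank, a level set of these functions is a family with at most $r$ ties. On this family the stored values are constant. Our lower bounds thus apply to stored numbers as well as to ties.

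A *rule with $k$ nudged phases* knows $\mathcal M$ but not $W$. Given a unit error vector $g$, it proceeds as follows.

1. For $j=1,\dots,k$, it chooses a force $u_j$ with $|u_j|\le1$, as a function of $g$ and of the earlier readings. It then receives a reading $z_j\in\mathbb R^n$ of the response $Ru_j$.
2. It outputs a vector $\widehat\lambda$, as a function of $g$ and of all the readings.

These functions are arbitrary. The rule has *gain* $\Gamma$ if, for every $W\in\mathcal M$, every unit vector $g$ and all readings,

$$|\widehat\lambda-R^Tg|^2\le\Gamma^2\sum_{j=1}^k|z_j-Ru_j|^2. \tag{3}$$

It is enough to require Eq. 3 when the sum is below some fixed positive threshold. In words, exact readings give the exact gradient, and small reading errors are amplified by at most $\Gamma$. Equilibrium Propagation has $k=1$ and $\Gamma=1$.

### 2.3 Two Phases Force an Energy Function

When $k=1$, the force is a function $u(g)$ of the error alone. We call the nudge *local* if an error carried by a single unit produces a force on that unit only, that is, if $u(e_i)$ is a multiple of $e_i$ for each $i$.

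**Theorem 1 (Two phases).** *Let $\mathcal M$ be a family with $r$ ties that admits a rule with one nudged phase and finite gain.*

*(a) We have $r\ge n(n-1)/2$.*

*(b) Suppose that equality holds and that $\mathcal M$ is connected. Then there is an invertible matrix $Q$ such that $u(g)$ is a nonzero multiple of $Qg$ for every $g$, and the matrix $N=RQ-(RQ)^T$ is the same for all $W\in\mathcal M$.*

*(c) Suppose in addition that the nudge is local and that $\mathcal M$ contains the uncoupled network $W=0$. Then $Q=\operatorname{diag}(1/d_1,\dots,1/d_n)$ for nonzero numbers $d_i$, and*

$$d_iW_{ij}=d_jW_{ji}\qquad\text{for all }W\in\mathcal M\text{ and all }i,j. \tag{4}$$

The proof is in Appendix A. Part (b) is a complete description, because every such family admits the rule $R^Tg=Q^{-T}(RQg-Ng)$.

Part (c) has a consequence for the nonlinear network at every input. Let $\Phi'=\phi$ and set

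$$E(v):=\sum_i d_i\big(\Phi(v_i)-b_iv_i\big)-\frac12\sum_{i,j}d_iW_{ij}v_iv_j.$$

By Eq. 4, the free fixed points are exactly the critical points of $E$. The critical points of the total energy $E+\beta C$ are the solutions of Eq. 1 with force $u=-Q\nabla C$. Up to a scalar, this is the force that the rule must use. The rule is therefore Equilibrium Propagation for the energy $E$. The factors $d_i$ include the layerwise scalings of Xie and Seung (2003), and they may have either sign.

## 3 A Lower Bound for Rules with Several Phases

### 3.1 Exact Gradients

The proof of Theorem 1 removes one force at a time. With $k$ forces for each error vector, the forces can span $\mathbb R^n$ after $n/k$ steps, and the argument stops at about $n^2/(2k)$ ties. A different argument shows that the true number does not decay in this way.

**Theorem 2 (Deterministic version).** *Suppose that a family with $r$ ties admits a rule with $k$ nudged phases and gain $\Gamma$, where $k\Gamma^2=O((\log n)^{1/3})$. Then*

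$$r\ge\Big(\frac12-O\big((\log n)^{-1/40}\big)\Big)n^2.$$

Here and below, the constant in the conclusion depends only on the constant in the hypothesis. The proof is in Appendix B. Equilibrium Propagation shows that the constant $1/2$ is sharp.

### 3.2 Approximate Gradients

One may hope that a few ties already give most of the gradient. To examine this we use a random response matrix and noisy readings.

Let $R$ have independent standard Gaussian entries. Up to scale, this is the response of one layer of linear units to another through a bank of random one-way synapses. The learner is told the values of $r$ fixed linear functionals of $R$.

The error vector is $g=x/\sqrt n$, where $x$ is uniform on $\{\pm1\}^n$ and independent of $R$. The learner chooses $k$ forces with $|u_j|\le1$, adaptively and possibly at random. It reads $Ru_j+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. No condition such as Eq. 3 is imposed on its output.

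**Theorem 3 (Stochastic version).** *If $k/\sigma^2=O((\log n)^{1/3})$, then for every choice of the functionals and every rule,*

$$\frac{\mathbb E|\widehat\lambda-R^Tg|^2}{\mathbb E|R^Tg|^2}\ \ge\ 1-\frac{2r}{n^2}-O\big((\log n)^{-1/40}\big).$$

*For every $r$ and $\sigma$, there are $r$ functionals and a rule with one nudged phase for which the left side is at most $\max(0,1-2r/n^2)+\sigma^2+O(1/n)$.*

The proof is in Appendix C. The two bounds meet when $\sigma$ tends to zero slowly. Each tie then makes two weights usable by the error signal, as the relation $W_{ij}=W_{ji}$ does, and no linear encoding of the weights does better. In particular, with $o(n^2)$ ties the estimate is asymptotically no more accurate than the zero vector.

### 3.3 Where the Factor One Half Comes From

We outline the argument. Suppose first that the rule is linear, so that on a space $\mathcal A$ of response matrices it gives an identity

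$$A^T=X(A),\qquad X(A)=\sum_aP_aAQ_a.$$

The solution spaces of $A^T=X(A)$ and of $A^T=-X(A)$ meet only at zero. If they had the same dimension, each would have dimension at most $n^2/2$.

In general no symmetry exchanges the two equations. However, the associated operators have nearly the same moments. The terms that distinguish them contain an odd number of transpositions, and a map $A\mapsto PA^TQ$ has a trace of order $n$ on a space of dimension $n^2$.

A general rule need not be linear, or even continuous, in $g$. The second step of the proof averages the rule over random error vectors and shows that the average is close to a short sum of the above form.

## 4 Related Work

Table 1 places known ways of computing $R^Tg$ next to the lower bound.

| Method | Nudged phases | Ties or stored numbers |
|---|---|---|
| Recurrent backpropagation in a separate circuit | $0$ | $n^2$ |
| Equilibrium Propagation | $1$ | $n(n-1)/2$ |
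| Asymmetric Equilibrium Propagation | $1$ or $2$ | $n(n-1)/2$ |
| Nudging each unit in turn | $n$ | $0$ |
| Any rule of bounded gain (Theorem 2) | $O((\log n)^{1/3})$ | at least $(1/2-o(1))n^2$ |

*Table 1: Resources used to obtain the exact gradient of a fully connected network.*

### 4.1 Link to Equilibrium Propagation Without Symmetric Weights

Recurrent backpropagation (Almeida, 1987; Pineda, 1987) handles arbitrary weights with a second circuit that holds $W^T$. The vector field method of Scellier et al. (2018) uses no such circuit, but its estimate is biased when the network is asymmetric. Laborieux and Zenke (2024) reduce this bias by penalizing the asymmetry of the Jacobian.

Scurria et al. (2026) recover the exact gradient by adding a feedback force built from the antisymmetric part of the Jacobian. That part consists of $n(n-1)/2$ numbers. Theorem 2 shows that no smooth summary of the weights with a smaller fraction of the $n^2$ numbers can replace it, even with a few more phases of bounded gain.

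### 4.2 Link to Physical Backpropagation

Bösch et al. (2026) give sufficient conditions under which a physical system can generate its own adjoint field. They show that reciprocity can be relaxed to a fixed intertwining relation between an operator and its transpose. Li et al. (2026) use relations of this kind in experiments.

Theorem 1(b) goes in the opposite direction. For families of maximal dimension, a relation of this type is necessary, once one allows a known constant term and separate transformations of the source and of the readout.

### 4.3 Link to Feedback Alignment and Perturbation Methods

The methods of Kolen and Pollack (1994) and Akrout et al. (2019) learn feedback weights over many examples. Our bounds concern how many such numbers must be held, however they were acquired. Feedback alignment (Lillicrap et al., 2016) does not aim at the gradient for every error vector, and our results do not exclude its success on a given task.

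Without any ties, the cost of perturbation methods is known to grow with the number of units (Werfel et al., 2005). In numerical linear algebra, Halikias et al. (2026) prove lower bounds for algorithms that only have forward products, including an $n$-query bound for low-rank approximation. We ask how much prior information removes such a cost. To our knowledge, no earlier bound gives the sharp fraction of ties for several phases.

### 4.4 Link to Moment Methods

Comparing spectra through traces of polynomials is a standard idea, used for instance in the approximation theorem of Lück (1994). That transpositions make traces small is familiar in random matrix theory (Mingo and Popa, 2016). Alman and Liang (2025) prove a bound of similar shape, $1/2-o(1)$ at logarithmic rank, for the different problem of matrix rigidity.

We also use the factorization argument of Douglas (1966), and the classical observation that adaptivity does not help in linear Gaussian estimation (see Traub et al., 1988).

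## 5 Layered Networks and Networks with One Output

The networks trained by Scellier and Bengio are layered and have few outputs. Neither feature alone avoids the lower bound.

Split the units into $L$ layers. An *architecture* is a set of pairs of layers that are fully connected in both directions. Let $m$ be the number of directed synapses that it allows.

**Proposition 4.** *Fix $L$. Let $\mathcal M$ be a family of weight matrices that respect the architecture, and suppose that it contains a matrix with $\|W\|\le1/2$. If $\mathcal M$ admits a rule with $k\Gamma^2=O((\log n)^{1/3})$, then $\dim\mathcal M\le m/2+o(n^2)$.*

For layers of comparable widths, asymptotically half of the existing synapses must therefore be tied.

Next, let a single output read the network through a fixed layer of hard sigmoid gates $\rho$. The cost is

$$C(v)=\frac12\Big(\sum_i\rho(v_i+c_i)-\mathrm y\Big)^2,$$

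where the input sets the offsets $c_i\in\{-1,1/2\}$. At rest, the error vector is a multiple of the indicator $\mathbf 1_S$ of the set $S$ of unsaturated gates.

**Proposition 5.** *Theorem 2 remains true if Eq. 3 is required only for the error vectors $\mathbf 1_S/\sqrt{|S|}$ with $S$ nonempty.*

Both propositions are proved at the end of Appendix B.

## 6 Discussion and Open Questions

Within our model, the question of Scellier and Bengio has a quantitative answer. Symmetry can be exchanged for other ties or for stored numbers, but a stable rule with few phases cannot reduce their number to leading order.

The results have limits. Theorem 1 holds for every $n$, whereas the error term in Theorems 2 and 3 decays very slowly, so those theorems are asymptotic statements. Some restriction on $k$ is needed, since $n$ phases measure $R$ outright, and we do not claim that ours is the best one. The bounds also say nothing about networks with $o(n^2)$ synapses.

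Two questions remain. We do not know whether the fraction $1/2$ persists for fixed $k\ge2$ when the gain may grow arbitrarily fast with $n$. We also do not know the analogue of Theorem 3 when the learner stores a limited number of bits about the weights.

# Appendix

## A Proof of the Two-Phase Theorem (Theorem 1)

The map $W\mapsto(I-W)^{-1}$ is a diffeomorphism onto its image. The response matrices of a family with $r$ ties therefore form a manifold $\mathcal R$ of codimension $r$. We first reduce the problem to its tangent spaces.

**Lemma 6.** *Consider a rule with gain $\Gamma$. Let $\mathcal A$ be the tangent space of $\mathcal R$ at $R$, and let $u_1,\dots,u_k$ be the forces that the rule applies to $R$ on error $g$ with exact readings. Then*

$$|A^Tg|^2\le\Gamma^2\sum_j|Au_j|^2\qquad\text{for all }A\in\mathcal A. \tag{5}$$

*Proof.* Take a curve $R_t=R+tA+o(t)$ in $\mathcal R$. Run the rule on the network $R_t$, but give it the readings $z_j=Ru_j$. It applies the same forces as on $R$, and it outputs $R^Tg$. For small $t$, Eq. 3 applied to $R_t$ gives

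$$|(R-R_t)^Tg|^2\le\Gamma^2\sum_j|(R-R_t)u_j|^2.$$

Divide by $t^2$ and let $t\to0$. ∎

The same proof covers forces computed by feedback from the reading of the current phase, as in Scurria et al. (2026), because the replayed forces and readings still satisfy the feedback law. Theorem 1(a) and Theorem 2 use only Eq. 5, so they hold for such rules too.

**Lemma 7.** *Let $\mathcal A$ be a linear space of $n\times n$ matrices. Suppose that for every $g\ne0$ a vector $u(g)$ is given such that*

$$A\in\mathcal A\ \text{ and }\ Au(g)=0\quad\Longrightarrow\quad A^Tg=0. \tag{6}$$

*Then $\dim\mathcal A\le n(n+1)/2$. If equality holds, there is an invertible $Q$ such that $\mathcal A=\{A:AQ\text{ is symmetric}\}$ and each $u(g)$ is a nonzero multiple of $Qg$.*

*Proof.* Take any basis $g_1,\dots,g_n$. Put $\mathcal A_0=\mathcal A$ and

$$\mathcal A_i:=\{A\in\mathcal A:Au(g_1)=\dots=Au(g_i)=0\}.$$

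By Eq. 6, the range of each $A\in\mathcal A_i$ is orthogonal to $g_1,\dots,g_i$. The map $A\mapsto Au(g_{i+1})$ on $\mathcal A_i$ thus has rank at most $n-i$, and its kernel is $\mathcal A_{i+1}$. Since $\mathcal A_n=0$, we get

$$\dim\mathcal A\le n+(n-1)+\dots+1=n(n+1)/2.$$

Suppose that equality holds. Then $\dim\mathcal A_{n-1}=1$ for every choice of basis.

Fix $h\neq0$, and choose a basis whose first $n-1$ vectors span $h^\perp$. A generator of $\mathcal A_{n-1}$ has the form $hq^T$, where $q\ne0$ is orthogonal to $u(g_1),\dots,u(g_{n-1})$.

The space $\{q:hq^T\in\mathcal A\}$ has dimension at most one. Indeed, if $q$ belongs to it and $q\cdot u(h)=0$, then Eq. 6 gives $|h|^2q=0$. So, up to scale, $q=q(h)$ does not depend on the basis.

Every nonzero $g\perp h$ belongs to a basis of $h^\perp$, and hence $u(g)\perp q(h)$. Conversely, if $u(g)\perp q(h)$, then Eq. 6 applied to $hq(h)^T$ gives $g\perp h$. Thus

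$$u(g)\cdot q(h)=0\quad\Longleftrightarrow\quad g\cdot h=0. \tag{7}$$

In particular, $u(g)\ne0$ for all $g$.

By Eq. 7, the vectors $q(e_i)$ form a basis, and the vectors $u(e_i)$ form the dual basis up to scale. Let $\mathbf 1$ be the all-ones vector. Again by Eq. 7, all coordinates of $q(\mathbf 1)$ in the basis $q(e_i)$ are nonzero. We can therefore choose an invertible $Q$ such that each $Q^Tq(e_i)$ is a multiple of $e_i$ and $Q^Tq(\mathbf 1)=\mathbf 1$.

Replace $\mathcal A$, $u$ and $q$ by $\mathcal AQ$, $Q^{-1}u$ and $Q^Tq$. This preserves Eqs. 6 and 7. For $i\ne j$, three applications of Eq. 7 now give the following.

- The vector $u(e_l)$ is orthogonal to the other coordinate vectors, so it is a multiple of $e_l$.
- The vector $u(e_i-e_j)$ is orthogonal to $\mathbf 1$ and to $e_l$ for $l\ne i,j$, so it is a multiple of $e_i-e_j$.
- The vector $q(e_i+e_j)$ is orthogonal to $e_i-e_j$ and to $e_l$ for $l\ne i,j$, so it is a multiple of $e_i+e_j$.

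Hence $\mathcal A$ contains all the matrices $e_ie_i^T$ and $(e_i+e_j)(e_i+e_j)^T$. These span the symmetric matrices, and by dimension $\mathcal A$ equals that space. It follows that $q(h)$ is a multiple of $h$, and then Eq. 7 shows that $u(g)$ is a multiple of $g$. Undoing the substitution proves the lemma. ∎

*Proof of Theorem 1.* Extend $u$ to all nonzero vectors by $u(g)=u(g/|g|)$. By Lemma 6, every tangent space of $\mathcal R$ satisfies Eq. 6. Lemma 7 gives (a).

In case of equality, Lemma 7 provides a matrix $Q_R$ at each $R\in\mathcal R$. The force $u(g)$ is chosen before any reading, so it does not depend on $R$. Every nonzero vector is therefore an eigenvector of $Q_R^{-1}Q_{R'}$, and this matrix is a multiple of the identity. We may thus use a single $Q$ at all points. The map $R\mapsto RQ-(RQ)^T$ then has zero derivative on the connected manifold $\mathcal R$. This proves (b).

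If the nudge is local, each $Qe_i$ is a multiple of $e_i$, so $Q$ is diagonal. At $W=0$ we have $R=I$, and hence $N=Q-Q^T=0$. Thus $RQ$ is symmetric on the whole family, and so is its inverse $Q^{-1}(I-W)$. This is Eq. 4. ∎

## B Proof of the Lower Bound for Several Phases (Theorem 2)

We regard $\mathbb R^{n\times n}$ as a Euclidean space of dimension $n^2$, with the Frobenius inner product. For a linear map $X$ on this space, $X^*$ is its adjoint and $\|X\|_{HS}$ is its Hilbert–Schmidt norm. We write $\Theta(A)=A^T$. The map $\Theta$ is a self-adjoint isometry.

Two identities follow by summing over the matrix units:

- The map $A\mapsto PA^TQ$ has trace $\sum_{i,j}P_{ij}Q_{ij}$. Its absolute value is at most $n\|P\|\|Q\|$.
- The Hilbert–Schmidt inner product of $A\mapsto PAQ$ and $A\mapsto P'AQ'$ is $\operatorname{tr}(P^TP')\operatorname{tr}(Q^TQ')$.

We also use Jackson's theorem in the following form (Rivlin, 1969, Chapter 1). If a function on $[-D,D]$ has Lipschitz constant $\Lambda$, then for each $s\ge1$ some polynomial of degree at most $s$ approximates it uniformly within $6\Lambda D/s$.

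### B.1 Linear Rules

**Lemma 8.** *Let $X(A)=\sum_aP_aAQ_a$, where $\sum_a\|P_a\|\|Q_a\|\le G$ and $G\ge1$. Let $\Pi$ be the orthogonal projection onto a subspace of codimension $r$. Then, with an absolute constant $c$,*

$$\|(\Theta-X)\Pi\|_{HS}^2\ \ge\ n^2-2r-c\,\frac{Gn^2}{\log n}.$$

*Proof.* Put $M_\pm:=(\Theta\mp X)^*(\Theta\mp X)$ and $f(z):=\min(z,2)$. Since $0\preceq f(M_+)\preceq M_+$ and $f(M_+)\preceq2I$,

$$\|(\Theta-X)\Pi\|_{HS}^2=\operatorname{tr}(\Pi M_+)\ge\operatorname{tr}\big(\Pi f(M_+)\big)\ge\operatorname{tr}f(M_+)-2r. \tag{8}$$

*The sum of the two traces is large.* We have $M_++M_-=2I+2X^*X\succeq2I$. List the eigenvalues $\nu_i^+$ of $M_+$ in increasing order and the eigenvalues $\nu_i^-$ of $M_-$ in decreasing order.

Eigenvectors $1,\dots,i$ of $M_+$ and eigenvectors $i,\dots,n^2$ of $M_-$ span two spaces whose dimensions add up to $n^2+1$. A common unit vector shows that $\nu_i^++\nu_i^-\ge2$. Both numbers are nonnegative, so $f(\nu_i^+)+f(\nu_i^-)\ge2$. Hence

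$$\operatorname{tr}f(M_+)+\operatorname{tr}f(M_-)\ge2n^2. \tag{9}$$

*The two traces are close.* Let $D=1+G$. Expand $M_\pm^i$ into words of length $2i$ in $\Theta$, $X$ and $X^*$. The words with an even number of factors $X$ or $X^*$ cancel in $M_+^i-M_-^i$.

Each remaining word has an odd number of factors $\Theta$, so it is a sum of maps $A\mapsto PA^TQ$. Over all these words, the products $\|P\|\|Q\|$ add up to at most $D^{2i}$. The first identity above gives

$$|\operatorname{tr}M_+^i-\operatorname{tr}M_-^i|\le2nD^{2i}. \tag{10}$$

The function $y\mapsto f(y^2)$ is even and 3-Lipschitz. Take $s=\lceil(\log n)/3\rceil$ and $\eta=18D/s$. By Jackson's theorem and symmetrization, there is an even polynomial

$$p(y)=\sum_ic_i(y/D)^{2i}$$

of degree at most $s$ with $|p(y)-f(y^2)|\le\eta$ on $[-D,D]$.

The Chebyshev coefficients of $y\mapsto p(Dy)$ are at most $2(2+\eta)$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of the $j$-th Chebyshev polynomial add up to at most $3^j$. Therefore

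$$\sum_i|c_i|\le3(2+\eta)3^s\le9(2+\eta)\sqrt n.$$

The eigenvalues of $M_\pm$ lie in $[0,D^2]$. Together with Eq. 10, this gives

$$|\operatorname{tr}f(M_+)-\operatorname{tr}f(M_-)|\le2\eta n^2+18(2+\eta)n^{3/2}=O\Big(\frac{Gn^2}{\log n}\Big).$$

By Eq. 9, we conclude that $\operatorname{tr}f(M_+)\ge n^2-O(Gn^2/\log n)$. Insert this in Eq. 8. ∎

### B.2 Rules with Arbitrary Dependence on the Error

**Proposition 9.** *Let $\mathcal A\subseteq\mathbb R^{n\times n}$ be a subspace of codimension $r$, and let $1\le K=O((\log n)^{1/3})$. For each $x\in\{\pm1\}^n$, let finitely many $n\times n$ matrices $P_j(x)$ and vectors $w_j(x)$ be given, with*

$$\sum_jP_j(x)P_j(x)^T\preceq I,\qquad\sum_j|w_j(x)|^2\le Kn.$$

*Let $x$ be uniform, and let $A$ be an independent standard Gaussian element of $\mathcal A$. Then*

$$\mathcal E:=\frac1{n^2}\,\mathbb E\Big|A^Tx-\sum_jP_j(x)Aw_j(x)\Big|^2\ \ge\ 1-\frac{2r}{n^2}-O\big((\log n)^{-1/40}\big).$$

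*Proof.* We may assume that $n$ is large and that $\mathcal E\le1$. Set

$$\delta:=(\log n)^{-1/39},\qquad\theta:=\delta^5/K^2,\qquad\ell:=4+2\log(1/\theta)=O(\log\log n).$$

We will use the following estimate twice. Let $\psi$ and $\zeta$ be random variables, possibly dependent. Suppose that $\mathbb E\psi^2\le1$, that $\psi^2\le1/\theta$, and that $\Pr(|\zeta|>t)\le2e^{-t^2/2}$ for all $t>0$. Taking $t^2=2\log(1/\theta)$ gives

$$\mathbb E\,\psi^2\zeta^2\le t^2+\theta^{-1}\,\mathbb E(\zeta^2-t^2)_+\le t^2+4\theta^{-1}e^{-t^2/2}=\ell. \tag{11}$$

By Hoeffding's inequality, the tail condition holds for $\zeta=x\cdot z$ whenever $z$ is a unit vector independent of $x$.

**Step 1: averaging over the error.** Define

$$X(A):=\mathbb E_x\Big[\sum_jP_j(x)Aw_j(x)\,x^T\Big].$$

The coordinates of $x$ are orthonormal random variables. Bessel's inequality therefore gives $\mathbb E|F(x)|^2\ge\|\mathbb E[F(x)x^T]\|_F^2$ for every vector-valued function $F$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Applying the inequality for each fixed $A$, we obtain

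$$\mathcal En^2\ge\mathbb E_A\|A^T-X(A)\|_F^2=\|(\Theta-X)\Pi\|_{HS}^2. \tag{12}$$

**Step 2: replacing the sum by one random term.** Given $x$, put

$$p_j:=\frac{|w_j|^2}{2Kn}+\frac{\|P_j\|_F^2}{2n}.$$

These numbers add up to at most one. With probability $p_j$, set $P=P_j/\sqrt{2p_j}$ and $w=w_j/\sqrt{2Kp_j}$. With the remaining probability, set $P=0$ and $w=0$. The random triple $(x,P,w)$ satisfies

$$\|P\|_F^2\le n,\qquad|w|^2\le n,\qquad\mathbb E\,PP^T\preceq I,\qquad X(A)=2\sqrt K\,\mathbb E[PAwx^T].$$

**Step 3: discarding directions that are probed too often.** The matrix $\mathbb E\,ww^T$ has trace at most $n$. So at most $\delta n$ of its eigenvalues exceed $1/\delta$. Let $Z$ be the orthogonal projection onto the span of the other eigenvectors.

The space $\mathcal A':=\{A\in\mathcal A:A=AZ\}$ has codimension at most $r+\delta n^2$. Let $\Pi'$ be the orthogonal projection onto it. Replacing $w$ by $Zw$ does not change $X$ on $\mathcal A'$. We make this replacement, and Eq. 12 then gives

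$$\|(\Theta-X)\Pi'\|_{HS}^2\le\mathcal En^2,\qquad\mathbb E\,ww^T\preceq I/\delta,\qquad\mathbb E|w|^2\le n. \tag{13}$$

**Step 4: the principal components of $P$ give a linear rule.** Use the normalized inner product $\langle P,P'\rangle:=\operatorname{tr}(P^TP')/n$, for which $P$ has norm at most one. The second moment operator $Y\mapsto\mathbb E[\langle P,Y\rangle P]$ has orthonormal eigenvectors $Y_a$ and eigenvalues $\mu_a\ge0$, with $\sum_a\mu_a\le1$.

Let $\mathcal I$ be the set of indices with $\mu_a>\theta$, so that $|\mathcal I|\le1/\theta$. For $a\in\mathcal I$, define

$$\psi_a:=\frac{\langle P,Y_a\rangle}{\sqrt{\mu_a}},\qquad\bar P_a:=\mathbb E[\psi_aP]=\sqrt{\mu_a}\,Y_a,\qquad\bar Q_a:=\mathbb E[\psi_awx^T].$$

Then $\mathbb E\psi_a^2=1$ and $\psi_a^2\le1/\theta$.

Write $P=\sum_{a\in\mathcal I}\psi_a\bar P_a+P_\perp$, where $P_\perp$ is the orthogonal projection of $P$ onto the remaining eigenvectors. Accordingly $X=X_0+X_\perp$, with

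$$X_0(A)=2\sqrt K\sum_{a\in\mathcal I}\bar P_aA\bar Q_a,\qquad X_\perp(A)=2\sqrt K\,\mathbb E[P_\perp Awx^T].$$

For unit vectors $y$ and $z$, the Cauchy–Schwarz inequality and Eqs. 11 and 13 give

$$|\bar P_a^Ty|^2\le\mathbb E\psi_a^2\cdot\mathbb E|P^Ty|^2\le1,$$

$$(y^T\bar Q_az)^2\le\mathbb E(w\cdot y)^2\cdot\mathbb E\big[\psi_a^2(x\cdot z)^2\big]\le\ell/\delta.$$

Thus $X_0$ satisfies the hypothesis of Lemma 8 with

$$G=\frac{2\sqrt{K\ell/\delta}}{\theta}=2K^{5/2}\delta^{-11/2}\sqrt\ell. \tag{14}$$

**Step 5: the remainder is small.** Let $(x',P',w')$ be an independent copy of $(x,P,w)$. The second identity at the start of this appendix gives

$$\frac{\|X_\perp\|_{HS}^2}{n^2}=4K\,\mathbb E\Big[\langle P_\perp,P'_\perp\rangle\,\frac{w\cdot w'}{\sqrt n}\,\frac{x\cdot x'}{\sqrt n}\Big].$$

By Eq. 13,

$$\mathbb E\frac{(w\cdot w')^2}{n}=\frac1n\operatorname{tr}\big((\mathbb E\,ww^T)^2\big)\le\frac1\delta.$$

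Moreover,

$$|\langle P_\perp,P'_\perp\rangle|\le1,\qquad\mathbb E\langle P_\perp,P'_\perp\rangle^2=\sum_{a\notin\mathcal I}\mu_a^2\le\theta.$$

So Eq. 11 applies to $\psi=\langle P_\perp,P'_\perp\rangle/\sqrt\theta$ and $\zeta=x\cdot x'/\sqrt n$. The Cauchy–Schwarz inequality now yields

$$\frac{\|X_\perp\|_{HS}^2}{n^2}\le4K\sqrt{\theta\ell/\delta}=4\delta^2\sqrt\ell. \tag{15}$$

**Step 6: conclusion.** Apply Lemma 8 to $X_0$ and $\Pi'$. With Eqs. 13 and 15 and the triangle inequality, we get

$$1-\frac{2r}{n^2}-2\delta-\frac{cG}{\log n}\ \le\ \frac{\|(\Theta-X_0)\Pi'\|_{HS}^2}{n^2}\ \le\ \big(\sqrt{\mathcal E}+2\delta\ell^{1/4}\big)^2.$$

Since $\mathcal E\le1$, the right side is at most $\mathcal E+O(\delta\sqrt\ell)$. By Eq. 14,

$$\frac G{\log n}=O\big((\log n)^{5/6+11/78-1}\sqrt\ell\big)=O(\delta\sqrt\ell).$$

Finally, $\delta\sqrt\ell=O((\log n)^{-1/40})$. ∎

**Corollary 10.** *Let $1\le K=O((\log n)^{1/3})$, and let $\mathcal A$ be a linear space of $n\times n$ matrices. Suppose that for each $x\in\{\pm1\}^n$ there are finitely many vectors $w_j$ such that*

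$$\sum_j|w_j|^2\le Kn\qquad\text{and}\qquad|A^Tx|^2\le\sum_j|Aw_j|^2\quad\text{for all }A\in\mathcal A.$$

*Then $\dim\mathcal A\le\big(1/2+O((\log n)^{-1/40})\big)n^2$.*

*Proof.* Fix $x$. By hypothesis, $(Aw_j)_j\mapsto A^Tx$ is a well-defined linear contraction on the space of tuples that arise from $\mathcal A$. Extend it by zero on the orthogonal complement, and write it in blocks as $[P_1\ P_2\ \cdots]$. Then $\sum_jP_jP_j^T\preceq I$, and $A^Tx=\sum_jP_jAw_j$ on $\mathcal A$. Proposition 9 applies with $\mathcal E=0$. ∎

### B.3 Consequences

*Proof of Theorem 2.* Let $\mathcal A$ be a tangent space of $\mathcal R$. It has dimension $n^2-r$. Given $x\in\{\pm1\}^n$, apply Lemma 6 with $g=x/\sqrt n$, and put $w_j=\Gamma\sqrt n\,u_j$. Corollary 10 applies with $K=\max(1,k\Gamma^2)$. ∎

*Proof of Proposition 4.* Let $\mathcal V$ be the tangent space of $\mathcal M$ at a matrix with $\|W\|\le1/2$. There $\|R\|\le2$ and $\|R^{-1}\|\le3/2$. The corresponding tangent space of $\mathcal R$ is $\{RVR:V\in\mathcal V\}$.

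Given a unit vector $h$, apply Lemma 6 to $g=R^{-T}h/|R^{-T}h|$. Put $u_j'=Ru_j/2$, so that $|u_j'|\le1$. For $A=RVR$ we have $|V^Th|\le\frac94|A^Tg|$ and $|Au_j|\le4|Vu_j'|$. Hence

$$|V^Th|^2\le81\Gamma^2\sum_j|Vu_j'|^2\qquad\text{for all }V\in\mathcal V.$$

Let $\mathcal S$ be the space of symmetric matrices that vanish on the $m$ allowed synapses. Its dimension is at least $(n^2-m)/2$. Consider $M=V+S$ in $\mathcal V\oplus\mathcal S$.

Write $u^{(l)}$ for the restriction of a vector $u$ to layer $l$. The vectors $Vu^{(l)}$ and $Su^{(l)}$ have disjoint supports. Therefore both $|Vu|^2$ and $|Su|^2$ are at most $L\sum_l|Mu^{(l)}|^2$. It follows that

$$|M^Th|^2\le2|V^Th|^2+2|Sh|^2\le162L\Gamma^2\sum_{j,l}|M(u_j')^{(l)}|^2+2L\sum_l|Mh^{(l)}|^2.$$

Taking $h=x/\sqrt n$, we see that Corollary 10 applies to $\mathcal V\oplus\mathcal S$ with $K=2L(81k\Gamma^2+1)$. Thus $\dim\mathcal V+(n^2-m)/2\le n^2/2+o(n^2)$. ∎

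*Proof of Proposition 5.* Write $x\in\{\pm1\}^n$ as $\mathbf 1_S-\mathbf 1_{S^c}$. Apply Lemma 6 to the normalized indicator of each of these two sets that is nonempty. This gives at most $2k$ forces $u_j$ in total. Since $|S|+|S^c|=n$, the triangle and Cauchy–Schwarz inequalities give

$$|A^Tx|^2\le n\Gamma^2\sum_j|Au_j|^2.$$

Corollary 10 applies with $K=\max(1,2k\Gamma^2)$. ∎

## C Stochastic Setting (Theorem 3)

*Proof of the lower bound.* Let $\mathcal A$ be the common kernel of the $r$ functionals. It has codimension at most $r$. Write $R=R_0+A$, where $A$ is the orthogonal projection of $R$ onto $\mathcal A$. The learner knows $R_0$, and $A$ is an independent standard Gaussian element of $\mathcal A$. We condition on $R_0$, on $x$ and on the learner's random seed.

Each force is a function of the earlier readings. As a function of $A$, the likelihood of the readings is therefore proportional to

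$$\exp\Big(-\frac1{2\sigma^2}\sum_j|z_j-R_0u_j-Au_j|^2\Big).$$

The posterior law of $A$ is thus Gaussian. Its covariance is the same as if the realized forces $u=(u_1,\dots,u_k)$ had been fixed in advance.

Let $\Delta(x,u)$ be the least mean squared error for estimating $A^Tg$ with these fixed forces. Given the readings, the learner's expected squared error is at least $\Delta(x,u)$. Hence

$$\mathbb E|\widehat\lambda-R^Tg|^2\ge\mathbb E_x\min_u\Delta(x,u).$$

The minimum exists by continuity and compactness. For each $x$, fix a minimizer $u(x)$.

Define linear maps on $\mathcal A$ by $F(A)=A^Tg$ and $H(A)=(Au_1,\dots,Au_k)$. Note that $\|F\|\le1$. The best estimator of $F(A)$ from the noisy observation of $H(A)$ is linear, with matrix

$$T=FH^*(HH^*+\sigma^2I)^{-1}.$$

Since $y/(y^2+\sigma^2)\le1/(2\sigma)$ for all $y\ge0$, we have $\|T\|\le1/(2\sigma)$. The noise is centered and independent of $A$, so

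$$\Delta(x,u(x))\ge\mathbb E_A|F(A)-TH(A)|^2.$$

Write $2\sigma T=[P_1\ \cdots\ P_k]$ and put $w_j=\sqrt n\,u_j/(2\sigma)$. Then $\sum_jP_jP_j^T\preceq I$ and $\sum_j|w_j|^2\le nk/(4\sigma^2)$. Moreover,

$$n\,\Delta(x,u(x))\ge\mathbb E_A\Big|A^Tx-\sum_jP_jAw_j\Big|^2.$$

Apply Proposition 9 with $K=\max(1,k/(4\sigma^2))$, and use $\mathbb E|R^Tg|^2=n$. ∎

*Proof of the upper bound.* Let $n'$ be the largest integer with $n'\le n$ and $n'(n'-1)/2\le r$. Let $R'$ be obtained from $R$ by setting to zero all entries outside the leading $n'\times n'$ block. The learner is told $R_{ij}-R_{ji}$ for $i<j\le n'$, and so it knows $R'^T-R'$.

It applies the restriction of $g$ to the first $n'$ units as its force, and it keeps the first $n'$ coordinates of the reading. This gives $R'g$ plus noise. Adding $(R'^T-R')g$ gives $R'^Tg$ plus the same noise, and this is the output. Therefore

$$\frac{\mathbb E|\widehat\lambda-R^Tg|^2}{n}=\frac{n^2-n'^2}{n^2}+\sigma^2\frac{n'}{n}\le\max\Big(0,\,1-\frac{2r}{n^2}\Big)+\sigma^2+O(1/n).$$

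When the stored differences are zero, this rule is Equilibrium Propagation on the symmetric block. ∎
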